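# Covariance Matrix Estimation from Nonlinear Correlated Samples: A Matrix Bernstein Inequality for Every Correlation Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers covariance matrix estimation when linearly correlated Gaussian samples pass through an arbitrary nonlinearity, such as a quantizer, a truncation or a change of marginal distribution. We prove a matrix Bernstein inequality for all bounded measurable matrix-valued functions of such samples. It holds for every correlation pattern $B$, with absolute constants and without mixing, stationarity, invertibility or smoothness assumptions. Apart from an explicit Gaussian term, which vanishes for even functions, the pattern enters only through $\|B\|_F$ and $\|B\|$, as in the Hanson–Wright inequality for quadratic forms. A scalar companion covers all sub-exponential functions. We deduce error bounds for sub-Gaussian, bounded and heavy-tailed marginals, and for masked and one-bit estimators.

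## I. Introduction

Estimating an $n\times n$ covariance matrix from $m$ samples is a basic task in signal processing and statistics. For independent samples, $O(n)$ observations suffice in the sub-Gaussian case [1], [2], and $O(n\log n)$ suffice for any isotropic distribution of radius $O(\sqrt n)$ [3]. There are also guarantees for truncated [4], masked [5] and one-bit [6] estimators. Much of this theory rests on the matrix Bernstein inequality [7] and its relatives.

In practice, samples are often correlated. A standard model is
$$Y=[y_1,\dots,y_m]=X\Lambda,\qquad B=\Lambda^T\Lambda, \tag{1}$$
where $X$ has i.i.d. centered columns with covariance $\Sigma$ and $\Lambda$ is fixed. For Gaussian columns and $\operatorname{tr}B=m$, Cui, Zhang and Liu [8] proved
$$\mathbb E\Big\|\frac1mYY^T-\Sigma\Big\|\le C\,\frac{\sqrt n\,\|B\|_F+n\|B\|}{m}\,\|\Sigma\|. \tag{2}$$
Zhang, Cui and Liu [9] extended this to sub-Gaussian columns. They asked what can be said about heavy-tailed samples and about structured or regularized estimators.

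The proofs of (2) use the fact that $YY^T$ is quadratic in $X$. Once the samples are clipped, truncated or quantized, the statistic becomes $\sum_kF(y_k)$ for a matrix-valued function $F$ that may be discontinuous. Existing matrix inequalities for such sums need assumptions such as fast mixing, a Markov structure or smoothness. None of these follows from bounds on $\|B\|_F$ and $\|B\|$.

We show that, for Gaussian $X$, these two norms nevertheless control every such statistic. Suppose that each $y_k$ is standard Gaussian and that $F$ is even and centered, with $\|F\|\le R$ and $\|\mathbb EF^2\|\le\sigma^2$. Then
$$\mathbb E\Big\|\sum_{k=1}^mF(y_k)\Big\|\le C\Big(\sigma\|B\|_F\sqrt{\log 2n}+R\|B\|\log 2n\Big).$$
The contribution has three parts.

- **From quadratic to arbitrary statistics.** Theorem 1 gives a matrix Bernstein inequality for every $B$, including singular and long-range dependent patterns.
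- **From squares to sub-exponential functions.** Theorem 2 shows that the Hanson–Wright bound for $\sum_ky_k^2$ holds for all sub-exponential functions once their linear parts are removed.
- **From Gaussian to arbitrary marginals.** Theorems 3 and 4 treat observations $\phi(y_k)$, whose marginal law is unrestricted by the model. They answer the questions on heavy tails and on masked estimators when the dependence is driven by Gaussian variables.

Section II collects preliminaries, and Section III states the concentration inequalities. Section IV applies them to covariance estimation, and Section V concludes. The main proofs are in the appendices.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $\circ$ for the entrywise product. For a vector or matrix $G$, put $|G|^2=G^TG$. The real symmetric $n\times n$ matrices form $\mathrm{Sym}_n$, and $\mathbf 1$ is the all-ones vector. All functions are Borel, and $c,C$ are absolute positive constants. Given $\delta\ge0$, we always put
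$$p=\log(2n)+\delta .$$

## II. Preliminaries

### A. Some definitions

Throughout, $\xi\sim\mathcal N(0,I_N)$. The dimension $N$ is arbitrary and appears in none of our bounds.

**Definition 1 (Correlated Gaussian samples).** Let $X\in\mathbb R^{N\times m}$ have independent standard normal entries, and let $\Lambda\in\mathbb R^{m\times m}$ have unit columns $\lambda_1,\dots,\lambda_m$. The vectors $y_k=X\lambda_k$ are *correlated Gaussian samples with pattern* $B=\Lambda^T\Lambda$.

Thus $\mathbb Ey_ky_l^T=B_{kl}I_N$, and $B$ can be any positive semidefinite matrix with unit diagonal. It has the same spectrum as the shape parameter $\Lambda\Lambda^T$ of [8], [9].

**Definition 2 (Columns and nonlinear parts).** A *column* is an $Nn\times n$ matrix $g$ obtained by stacking $g_1,\dots,g_N\in\mathrm{Sym}_n$. Then $|g|^2=\sum_ag_a^2$, and we put $g\cdot x=\sum_ax_ag_a$. The gradient of a smooth $\mathrm{Sym}_n$-valued function is viewed as a column. For $F:\mathbb R^N\to\mathrm{Sym}_n$, let $A(F)$ be the column with blocks $\mathbb E[F(\xi)\xi_a]$. The *nonlinear part* of $F$ is
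$$F^\circ(x)=F(x)-\mathbb EF(\xi)-A(F)\cdot x .$$

If $F$ is even, then $A(F)=0$.

### B. Some useful facts

Let $P_vf(x)=\mathbb Ef(x+\sqrt v\,\xi)$. Then $P_uP_v=P_{u+v}$ and
$$\partial_aP_vf(x)=v^{-1/2}\,\mathbb E[f(x+\sqrt v\,\xi)\xi_a].$$

**Fact 1 (Gaussian smoothing).** Let $f$ be vector- or matrix-valued, $v>0$ and $w\sim\mathcal N(0,qI_N)$. Whenever the right sides are finite,
$$\sum_a|\partial_aP_vf|^2\preceq v^{-1}P_v|f|^2, \tag{3}$$
$$\mathbb E\,|P_vf(w)-\mathbb EP_vf(w)|^2\preceq\frac qv\,\big(P_{q+v}|f|^2\big)(0). \tag{4}$$

Inequality (3) is Bessel's inequality, and (4) follows from it by the Gaussian Poincaré inequality. For matrices, apply both to $f(\cdot)z$ with $z$ fixed. In particular, $|A(F)|^2\preceq\mathbb EF(\xi)^2$.

**Fact 2 (Trace exponential).** The function $\operatorname{tr}\exp$ is convex and monotone on $\mathrm{Sym}_n$. Moreover:

(a) [10] For bounded adapted $Z_1,\dots,Z_r\in\mathrm{Sym}_n$,
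$$\mathbb E\operatorname{tr}\exp\sum_i\big(Z_i-\log\mathbb E_{i-1}e^{Z_i}\big)\le n .$$

(b) (See [11].) For finitely many independent Brownian motions $W_i$ and bounded predictable $K_i(t)\in\mathrm{Sym}_n$ on a finite interval,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\int K_i\,dW_i-\frac12\sum_i\int K_i^2\,dt\Big)\le n .$$

Part (b) follows from Itô's formula and $D^2\operatorname{tr}\exp(H)[K,K]\le\operatorname{tr}(e^HK^2)$. It includes Gaussian series, which correspond to constant $K_i$.

We shall combine (b) with the following observation. For columns $h_\alpha$, vectors $\mu_\alpha\in\mathbb R^m$ and weights $c_\alpha>0$, write $\sum_\alpha c_\alpha h_\alpha\cdot X\mu_\alpha=\sum_{a,i}X_{ai}K_{ai}$. Then
$$\sum_{a,i}K_{ai}^2\preceq\Big\|\sum_\alpha c_\alpha\mu_\alpha\mu_\alpha^T\Big\|\sum_\alpha c_\alpha|h_\alpha|^2, \tag{5}$$
because the first factor is the squared norm of the matrix formed by the vectors $\sqrt{c_\alpha}\mu_\alpha$.

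**Fact 3 (Triangular transport [12], [13]).** Let $x$ be a standard Gaussian vector and let $\varphi$ be a real function bounded above. There is a square-integrable vector $u$, with $u_i$ depending only on $x_1,\dots,x_i$, such that
$$\log\mathbb Ee^{\varphi(x)}\le\mathbb E\big[\varphi(x+u)-|u|^2/2\big].$$

This is Talagrand's inequality for the Knothe map onto the Gaussian measure tilted by $e^\varphi$.

**Fact 4 (Spectral bands).** Let $T\succeq0$ have norm $\tau>0$, and put $\tau_\ell=2^{-\ell}\tau$. Let $\Pi_\ell$ be the spectral projection of $T$ for $(\tau_{\ell+1},\tau_\ell]$, and let $\Pi_{\le\ell}=\Pi_0+\dots+\Pi_\ell$. Then
$$\|\Pi_\ell T\Pi_\ell\|\le\tau_\ell,\qquad\sum_{\ell\ge0}\tau_\ell\Pi_{\le\ell}\preceq4T .$$

The second bound is a geometric sum on each eigenspace.

### C. Related results

The first benchmark concerns independent samples.

**Proposition 1 (Matrix Bernstein inequality [7]).** If $Z_k\in\mathrm{Sym}_n$ are independent and centered with $\|Z_k\|\le R$, then, with probability at least $1-e^{-\delta}$,
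$$\Big\|\sum_kZ_k\Big\|\le C\Big(\Big\|\sum_k\mathbb EZ_k^2\Big\|^{1/2}\sqrt p+Rp\Big).$$

For scalar functions of correlated samples, a form of the Brascamp–Lieb inequality is available.

**Proposition 2 ([14, Theorem 1]).** For nonnegative functions $g_k$,
$$\mathbb E\prod_kg_k(y_k)\le\prod_k\big(\mathbb Eg_k(\xi)^{\|B\|}\big)^{1/\|B\|}.$$

This gives a scalar Bernstein inequality with variance factor $m\|B\|$. The factor $\|B\|_F^2$ behind (2) is never larger, and under long-range dependence it can be smaller by a power of $m$. Proposition 2 also does not apply to noncommuting matrices.

## III. Concentration Inequalities for Nonlinear Functions of Correlated Samples

From now on, $y_1,\dots,y_m$ are as in Definition 1.

**Theorem 1 (Matrix case).** There are weights $\beta_k$, depending only on $B$, with
$$0\le\beta_k\le\|B\|,\qquad\sum_k\beta_k\le\|B\|_F^2,$$
for which the following holds. Let $F_k:\mathbb R^N\to\mathrm{Sym}_n$ satisfy $\|F_k(x)\|\le R$ for all $x$. Put $V_k=\mathbb EF_k(\xi)^2$ and $S=\sum_kF_k^\circ(y_k)$. Then
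$$\mathbb E\operatorname{tr}\exp\Big(\theta S-C\theta^2\sum_k\beta_kV_k\Big)\le n\qquad\text{for }|\theta|\le\frac c{R\|B\|}. \tag{6}$$
Consequently, with probability at least $1-e^{-\delta}$,
$$\|S\|\le C\big(\sqrt{v_B\,p}+R\|B\|p\big),$$
where
$$v_B=\min\Big\{\|B\|_F^2\max_k\|V_k\|,\ \|B\|\Big\|\sum_kV_k\Big\|\Big\}.$$
Furthermore, $\mathbb E\|S\|$ satisfies the same bound with $p=\log2n$.

*Proof.* See Appendix A. ∎

**Remark 1.** By (5), the removed term $\sum_kA(F_k)\cdot y_k$ is a Gaussian series with matrix variance at most $\|B\|\sum_kV_k$. Hence Proposition 1 holds for arbitrary bounded centered functions $Z_k=F_k(y_k)$ after replacing $p$ by $\|B\|p$. To our knowledge, even this consequence is new. If each of $m/\kappa$ independent samples is repeated $\kappa$ times and the $F_k$ coincide, it is exactly Proposition 1 for the distinct samples.

For a common function $F$, the removed term is $A(F)\cdot\sum_ky_k$, whose matrix variance is $(\mathbf 1^TB\mathbf 1)|A(F)|^2$. Fact 2(b) then gives the following form.

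**Corollary 1.** Suppose $\|F\|\le R$ and $\|\mathbb EF(\xi)^2\|\le\sigma^2$. With probability at least $1-2e^{-\delta}$,
$$\Big\|\sum_kF(y_k)-m\,\mathbb EF(\xi)\Big\|\le C\big(\sigma\Delta_B\sqrt p+R\|B\|p\big).$$
Here $\Delta_B=\|B\|_F$ if $F$ is even, and $\Delta_B=\|B\|_F+(\mathbf 1^TB\mathbf 1)^{1/2}$ otherwise. In both cases $\Delta_B\le2\sqrt{m\|B\|}$.

For scalar functions, boundedness can be dropped.

**Theorem 2 (Sub-exponential case).** Let $0<\sigma\le R$, and let $f_k:\mathbb R^N\to\mathbb R$ satisfy $\mathbb E\big[f_k(\xi)^2e^{|f_k(\xi)|/R}\big]\le\sigma^2$. Then $S=\sum_kf_k^\circ(y_k)$ satisfies
$$\log\mathbb Ee^{\theta S}\le C\theta^2\sigma^2\|B\|_F^2\qquad\text{for }|\theta|\le\frac c{R\|B\|}.$$
Consequently, for all $t\ge0$,
$$\mathbb P(|S|\ge t)\le2\exp\Big[-c\min\Big(\frac{t^2}{\sigma^2\|B\|_F^2},\frac t{R\|B\|}\Big)\Big].$$

*Proof.* See Appendix B. ∎

For $N=1$ and $f_k(x)=x^2$, this is the Gaussian Hanson–Wright inequality for $B$.

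**Remark 2 (Related works).** Matrix concentration under dependence is known for geometrically mixing sequences, with extra logarithms of $m$ [15], [16]. It is also known for Markov chains with a spectral gap [17], [18], under Dobrushin-type conditions [19], and for functions with controlled gradients [20]. Theorem 1 needs none of these hypotheses.

In the scalar case, the role of squared correlations goes back to Breuer and Major [21]; see [22] for moment bounds. Tails of Hanson–Wright type for functions with bounded second derivatives are given in [23]. Sub-Gaussian bounds for discontinuous functions, in terms of the condition number of the covariance, appear in [24], [25].

**Remark 3 (Ideas of the proof).** We write the sum as an average over subsequences in which every sample contains a fixed amount of fresh noise. The selection is a weighted relative of restricted invertibility [26], [27], and smoothing by fresh noise is used in [24]. For the resulting smooth sum, we reveal the Gaussian variables in decreasing order of eigenvalue. The quadratic variation of this martingale is dominated by another sum of the same type. Iterating gives a convergent series, much as in the solution of quadratic backward equations with small data [28].

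**Remark 4 (The latent variables cannot be merely sub-Gaussian).** Let $N=1$ and $m\ge2$, let $X$ consist of independent signs $x_i$, and let $\Lambda$ be a generic orthogonal matrix. Then $B=I$, but each $y_k$ determines all of $X$. There are therefore even functions $|f_k|\le1$ with $f_k(y_k)=x_1x_2$. Their sum is centered and equals $\pm m$, so both theorems fail. In particular, our results do not contain the non-Gaussian linear case of [9].

## IV. Covariance Matrix Estimation from Nonlinear Correlated Samples

We observe $z_k=\phi(y_k)$ for a function $\phi:\mathbb R^N\to\mathbb R^n$, and put
$$\Sigma=\mathbb Ez_kz_k^T,\qquad\hat\Sigma=\frac1m\sum_kz_kz_k^T .$$
Every distribution on $\mathbb R^n$ is the law of some $\phi(\xi)$, and every symmetric distribution arises from an odd $\phi$. In this section, $\Delta_B=\|B\|_F$ if $\phi$ is odd, and $\Delta_B=\|B\|_F+(\mathbf 1^TB\mathbf 1)^{1/2}$ otherwise.

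### A. Theoretical guarantees

**Theorem 3 (Sub-Gaussian marginals).** Suppose that $\|\langle z_1,u\rangle\|_{\psi_2}\le K\|\langle z_1,u\rangle\|_{L^2}$ for all $u$, and let $r=\operatorname{tr}\Sigma/\|\Sigma\|\le n$. With probability at least $1-e^{-\delta}$,
$$\|\hat\Sigma-\Sigma\|\le CK^2\,\frac{\sqrt{r+\delta}\,\Delta_B+(r+\delta)\|B\|}m\,\|\Sigma\|.$$

*Proof.* We combine Theorem 2 with the variational argument of [29]. Assume $\|\Sigma\|=1$, and put $D=m(\hat\Sigma-\Sigma)$ and $\mathcal E=\{u:|\Sigma^{1/2}u|\le3\}$.

For $u,w\in\mathcal E$, the function $\langle\phi,u\rangle\langle\phi,w\rangle$ satisfies the hypothesis of Theorem 2 with $\sigma=R=CK^2$. Its linear term vanishes if $\phi$ is odd. Otherwise that term contributes a Gaussian variable of variance at most $CK^4\mathbf 1^TB\mathbf 1$. By Cauchy–Schwarz,
$$\log\mathbb Ee^{\theta u^TDw}\le C\theta^2K^4\Delta_B^2\qquad\text{for }0<\theta\le\frac c{K^2\|B\|}.$$

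Let $\gamma=\mathcal N(0,I/r)$. For a unit vector $u$, let $\gamma_u$ be the law of $u+\zeta$, where $\zeta\sim\gamma$ is conditioned on $|\Sigma^{1/2}\zeta|^2\le2$. This event has probability at least $1/2$. Thus $\gamma_u$ has mean $u$, is supported in $\mathcal E$, and has relative entropy at most $r/2+\log2$ with respect to $\gamma$. The Gibbs variational principle, applied to $\gamma_u\otimes\gamma_w$, gives
$$\theta\|D\|\le r+2\log2+\log\iint_{\mathcal E\times\mathcal E}e^{\theta a^TDb}\,d\gamma(a)\,d\gamma(b).$$
By Markov's inequality, the last term is at most $C\theta^2K^4\Delta_B^2+\delta$ with probability at least $1-e^{-\delta}$. Optimizing over $\theta$ completes the proof. ∎

**Remark 5 (Sharpness).** For odd $\phi$, the bound is attained for every $B$. Take $\phi(x)=x$. Then $D$ has the law of $\sum_jt_j(\xi_j\xi_j^T-I)$, where the $t_j$ are the eigenvalues of $B$ and the $\xi_j$ are independent copies of $\xi$. Jensen's inequality gives $\mathbb E\|D\|\ge cn\|B\|$. Also $\mathbb E|De_1|^2=(n+1)\|B\|_F^2$, so Gaussian hypercontractivity gives $\mathbb E\|D\|\ge c\sqrt n\|B\|_F$.

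**Theorem 4 (General marginals).** Each of the following holds with probability at least $1-2e^{-\delta}$.

(i) *Bounded samples.* If $|\phi|^2\le L$, then
$$\|\hat\Sigma-\Sigma\|\le C\,\frac{\sqrt{L\|\Sigma\|p}\;\Delta_B+Lp\|B\|}m .$$

(ii) *Masked estimators.* Let $M\in\mathrm{Sym}_n$ and $s=\max_i\sum_jM_{ij}^2$. If $\max_i\phi_i^2\le L$, then
$$\|M\circ(\hat\Sigma-\Sigma)\|\le C\,\frac{\sqrt{Ls\|\Sigma\|p}\;\Delta_B+L\|M\|p\|B\|}m .$$

(iii) *Heavy-tailed samples.* Suppose only that $\|\mathbb E|z_1|^2z_1z_1^T\|\le\rho^2$, and put $L=\rho\sqrt{m/(p\|B\|)}$. Then
$$\Big\|\frac1m\sum_k\min\Big(1,\frac L{|z_k|^2}\Big)z_kz_k^T-\Sigma\Big\|\le C\rho\sqrt{\frac{p\|B\|}m}.$$

*Proof.* We apply Corollary 1 in each case.

For (i), take $F=\phi\phi^T$. Then $\|F\|\le L$ and $\mathbb EF^2\preceq L\Sigma$.

For (ii), take $F=\operatorname{diag}(\phi)M\operatorname{diag}(\phi)$. Then $\|F\|\le L\|M\|$, and the Schur product theorem gives $\mathbb EF^2\preceq L\,M^2\circ\Sigma\preceq Ls\|\Sigma\|I$.

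For (iii), take $F=\min(1,L/|\phi|^2)\phi\phi^T$. Then $\|F\|\le L$, $\|\mathbb EF^2\|\le\rho^2$ and $0\preceq\Sigma-\mathbb EF\preceq(\rho^2/L)I$. Now use $\Delta_B\le2\sqrt{m\|B\|}$. ∎

The next result extends the estimator of [6] to correlated samples. Square brackets indicate that a function is applied entrywise.

**Corollary 2 (One-bit samples).** Let $\Gamma$ be an $n\times n$ correlation matrix, let $z_k=\operatorname{sign}[\Gamma^{1/2}y_k]$, and put $\hat\Gamma=\sin[\pi\hat\Sigma/2]$. Let $M$ and $s$ be as in Theorem 4(ii), with $M_{ij}\ge0$. With probability at least $1-4e^{-\delta}$,
$$\|M\circ(\hat\Gamma-\Gamma)\|\le C\,\frac{\sqrt{s\|\Gamma\|p}\,\|B\|_F+\|M\|p\|B\|}m .$$

*Proof.* The arcsine law gives $\Sigma=\frac2\pi\arcsin[\Gamma]$. This is a convex combination of positive entrywise powers of $\Gamma$, so $\|\Sigma\|\le\|\Gamma\|$. Put $E=\hat\Sigma-\Sigma$. Expanding the sine, as in [30],
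$$\hat\Gamma-\Gamma=\frac\pi2Q\circ E+E',\qquad Q_{ij}=\sqrt{1-\Gamma_{ij}^2},\qquad|E'_{ij}|\le2E_{ij}^2 .$$
The matrix $\mathbf 1\mathbf 1^T-Q$ is also a convex combination of entrywise powers of $\Gamma$. Hence entrywise multiplication by $Q$ at most doubles the spectral norm, and Theorem 4(ii) bounds the first term.

Since $M$ has nonnegative entries, $\|M\circ E'\|\le2\|M\|\max_{i,j}E_{ij}^2$. Corollary 1, applied to the diagonal matrix with the $n^2$ entries $\phi_i\phi_j$, gives
$$\max_{i,j}|E_{ij}|\le C\big(\sqrt{p\|B\|/m}+p\|B\|/m\big).$$
As $|E_{ij}|\le2$, it follows that $\max E_{ij}^2\le Cp\|B\|/m$. ∎

### B. Examples

**Example 1 (Patterns of bounded norm).** Suppose $\|B\|=O(1)$, as for independent samples or the real Toeplitz patterns of [9]. Then $O(n)$ samples suffice for sub-Gaussian marginals, and $O(n\log n)$ suffice for isotropic marginals of radius $O(\sqrt n)$. These are the orders known for independent samples.

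**Example 2 (Long-range dependence).** Let $|B_{kl}|\le(1+|k-l|)^{-a}$ with $1/2<a<1$. Then $\|B\|_F^2=O(m)$ and $\|B\|=O(m^{1-a})$. For odd $\phi$ with sub-Gaussian marginals, Theorem 3 gives the relative error
$$O\big(\sqrt{n/m}+n/m^a\big).$$
The independent rate is thus recovered once $m^{2a-1}\ge n$. Proposition 2 gives only $\sqrt{n/m^a}$ in this range.

**Example 3 (Oversampled one-bit data).** Let $B_{kl}=\operatorname{sinc}((k-l)/\kappa)$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\kappa>1$. This band-limited process is determined by its past, so bounds based on mixing coefficients do not apply. Its spectral density gives $\|B\|\le\kappa$. For a $0$–$1$ mask with at most $s$ ones per row and $\|\Gamma\|=O(1)$, Corollary 2 reaches accuracy $\varepsilon\le1$ with $O(\kappa s\varepsilon^{-2}\log2n)$ one-bit samples.

## V. Conclusion and Future Work

After an explicit Gaussian term is removed, the norms $\|B\|_F$ and $\|B\|$ control all sums of bounded matrix-valued functions, and of sub-exponential scalar functions, of linearly correlated Gaussian samples. This transfers the guarantees for bounded, truncated, masked and quantized covariance estimators to every correlation pattern.

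We do not know whether Theorem 1 holds for sub-exponential matrix-valued functions. It would also be interesting to treat Gaussian samples whose cross-covariances are not multiples of the identity, where the selection in Lemma 1 is unavailable.

## Appendix A: Proof of Theorem 1

Let $J$ be an ordered subset of $\{1,\dots,m\}$. For $k\in J$, let $\mu_{k,J}$ be the orthogonal projection of $\lambda_k$ onto the span of the $\lambda_l$ that precede it in $J$. Call $J$ *admissible* if $|\mu_{k,J}|^2\le1/2$ for every $k\in J$.

Given a probability distribution $\pi$ on admissible sets, put $\pi_k=\pi\{J:k\in J\}$. Let $\alpha=(k,J)$ range over the pairs with $k\in J$ and $\pi(J)>0$, and put
$$c_\alpha=\frac{\pi(J)}{\pi_k},\qquad T=\sum_\alpha c_\alpha\mu_\alpha\mu_\alpha^T .$$
For each $k$ with $\pi_k>0$ we have $\sum_Jc_{k,J}=1$.

**Lemma 1.** The distribution $\pi$ can be chosen, depending only on $B$, so that
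$$\max_k\frac1{\pi_k}\le4\|B\|,\qquad\sum_k\frac1{\pi_k}\le4\|B\|_F^2,$$
$$\|T\|\le10\|B\|,\qquad\|T\|_F\le6\|B\|_F .$$

*Proof.* See Appendix C. ∎

Fix this $\pi$, and write $w_\alpha=X\mu_\alpha$ and $P_\alpha=P_{1-|\mu_\alpha|^2}$. For fixed $J$, the vectors $\lambda_k-\mu_{k,J}$ are the Gram–Schmidt residuals. The innovations $y_k-w_{k,J}$ are therefore independent, and
$$\mathbb E\big[f(y_k)\mid\text{predecessors of }y_k\text{ in }J\big]=P_\alpha f(w_\alpha). \tag{7}$$

**Lemma 2.** Let $f_\alpha:\mathbb R^N\to\mathrm{Sym}_n$ satisfy $\|f_\alpha\|\le1$, and put
$$G=\sum_\alpha c_\alpha P_\alpha f_\alpha^\circ(w_\alpha),\qquad D=\sum_\alpha c_\alpha(\mu_\alpha^TT\mu_\alpha)\,\mathbb Ef_\alpha(\xi)^2 .$$
If $\theta\ge0$ and $256\,\theta\|T\|\le1$, then $\mathbb E\operatorname{tr}\exp(\theta G-600\,\theta^2D)\le n$.

*Proof.* See Appendix D. ∎

We now prove Theorem 1. Define
$$\beta_k=\frac1{40}\Big(\frac1{\pi_k}+\sum_Jc_{k,J}\,\mu_{k,J}^TT\mu_{k,J}\Big).$$
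These weights depend only on the inner products of the $\lambda_k$. They satisfy the required bounds by Lemma 1, since $\sum_\alpha c_\alpha\mu_\alpha^TT\mu_\alpha=\|T\|_F^2$.

By scaling and changing signs, assume $R=1/2$ and $0<\theta\le1/(2560\|B\|)$. Put $s_k=\theta/\pi_k\le1$ and $\hat F_k=F_k+s_kF_k^2$. Then $\|\hat F_k\|\le1$ and $\hat F_k^2\preceq4F_k^2$.

**1) Decomposition.** Since $\sum_Jc_{k,J}=1$, we have
$$S=S_1+S_2+S_3+S_4+\sum_ks_kV_k, \tag{8}$$
where
$$S_1=\sum_\alpha c_\alpha\big(F_k(y_k)-P_\alpha\hat F_k(w_\alpha)\big),\qquad S_2=\sum_\alpha c_\alpha P_\alpha\hat F_k^\circ(w_\alpha),$$
$$S_3=\sum_\alpha c_\alpha s_kA(F_k^2)\cdot w_\alpha,\qquad S_4=-\sum_\alpha c_\alpha A(F_k)\cdot(y_k-w_\alpha).$$

**2) The martingale terms.** We use $\log t\le t-1$, and $e^t\le1+t+t^2$ for $|t|\le1$. These give $\log P_\alpha e^{s_kF_k}\preceq s_kP_\alpha\hat F_k$. By (7) and Fact 2(a), for each $J$,
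$$\mathbb E\operatorname{tr}\exp\sum_{k\in J}s_k\big(F_k(y_k)-P_\alpha\hat F_k(w_\alpha)\big)\le n .$$
The $\pi$-average of the exponents is $\theta S_1$. By convexity, $\mathbb E\operatorname{tr}e^{\theta S_1}\le n$.

For each $J$, the sum $\sum_{k\in J}s_kA(F_k)\cdot(y_k-w_\alpha)$ is a Gaussian series with matrix variance at most $\sum_{k\in J}s_k^2V_k$. Fact 2(b) and the same averaging give
$$\mathbb E\operatorname{tr}\exp\Big(\theta S_4-\frac{\theta^2}2\sum_k\frac{V_k}{\pi_k}\Big)\le n .$$

**3) The smooth terms.** Lemma 2 applies to $S_2$, with $D\preceq160\sum_k\beta_kV_k$. Next, $|A(F_k^2)|^2\preceq\mathbb EF_k^4\preceq V_k$. By (5), the Gaussian series $S_3$ has matrix variance at most
$$\|T\|\sum_ks_k^2V_k\preceq\sum_k\frac{V_k}{\pi_k},$$
because $\theta\|T\|s_k\le1$.

**4) Tail and expectation bounds.** We have shown that
$$\mathbb E\operatorname{tr}\exp\Big(\theta S_i-C\theta^2\sum_k\beta_kV_k\Big)\le n,\qquad i=1,\dots,4 .$$
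The last term of (8) is at most $40\theta\sum_k\beta_kV_k$. Averaging the four exponents proves (6) with $\theta/4$ in place of $\theta$.

Return to general $R$, and note that $\|\sum_k\beta_kV_k\|\le v_B$. By (6) and Markov's inequality, applied to $S$ and $-S$, we have $\|S\|\le C\theta v_B+p/\theta$ with probability at least $1-e^{-\delta}$. Optimizing over $0<\theta\le c/(R\|B\|)$ gives the tail bound, and integrating it gives the expectation bound. ∎

## Appendix B: Proof of Theorem 2

Assume $R=1$, so that $\sigma\le1$. The function $\psi(t)=t^2e^{|t|}$ is convex, and $|\mathbb Ef_k|$ and $|A(f_k)|$ are at most $\sigma$. Hence $\mathbb E\psi(f_k^\circ/3)\le4\sigma^2$, and so $\mathbb E\psi(f_k^\circ/6)\le\sigma^2$. After replacing $f_k$ by $f_k^\circ/6$, we may assume $f_k=f_k^\circ$.

We keep the notation of Appendix A. Let $0<\theta\le1/(1000\|B\|)$ and $s_k=\theta/\pi_k\le1/20$.

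**1) Reduction to a smooth sum.** Put
$$g_\alpha=s_k^{-1}\log P_\alpha e^{s_kf_k},\qquad G(X)=\sum_\alpha c_\alpha g_\alpha(X\mu_\alpha).$$
By (7), $\mathbb E\exp\sum_{k\in J}s_k(f_k(y_k)-g_\alpha(w_\alpha))=1$ for every $J$. Averaging the exponents gives $\mathbb Ee^{\theta(S-G)}\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{\theta S/2}\le(\mathbb Ee^{\theta G})^{1/2}. \tag{9}$$

**2) The effect of a shift.** Fix $\alpha$ and drop the indices, so that $P=P_v$ with $1/2\le v\le1$. Put
$$\hat f=\frac{e^{sf}-1}s,\qquad\tilde f=|f|e^{|f|/10},\qquad\Phi=(P\tilde f^2)^{1/2}.$$
Then
$$|\hat f|\le\tilde f,\qquad0\le\hat f-f\le s\tilde f^2,\qquad\mathbb E\tilde f(\xi)^2\le\sigma^2,\qquad\mathbb E\tilde f(\xi)^4\le C\sigma^2 .$$
In particular, $\Phi$ is finite everywhere. With $\omega(u)=\min(|u|,|u|^2)$, we claim that
$$g(x+u)\le P\hat f(x)+\langle\nabla P\hat f(x),u\rangle+4\Phi(x)\omega(u)+20|u|^2. \tag{10}$$

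Let $t=|u|^2/v\le2|u|^2$. Shifting by $u$ multiplies the Gaussian density by $Z=\exp(\langle u,\xi\rangle/\sqrt v-t/2)$, and
$$\mathbb EZ^2=e^t,\qquad\mathbb E\big(Z-1-\langle u,\xi\rangle/\sqrt v\big)^2=e^t-1-t .$$

If $|u|\le1$, the last quantity is at most $9|u|^4$. Then (10) follows from $g\le P\hat f$ and Cauchy–Schwarz.

If $|u|>1$, monotonicity of $L^s$ norms and Cauchy–Schwarz give
$$g(x+u)\le20\log Pe^{f/20}(x+u)\le10\log Pe^{f/10}(x)+10t\le\Phi(x)+20|u|^2 .$$
Since $|P\hat f|\le\Phi$ and $|\nabla P\hat f|\le\sqrt2\,\Phi$, (10) follows again.

Put $b=A(\hat f)=\mathbb E\nabla P\hat f(w)$. As $f=f^\circ$, we have $\mathbb E\hat f\le s\sigma^2$ and $|b|^2\le\mathbb E(\hat f-f)^2\le Cs\sigma^2$. Define
$$\Psi=\big(\nabla P\hat f-b,\ 2(\Phi^2-\mathbb E\tilde f^2)\big),\qquad H(u)=(u,\omega(u)).$$
Substitute $4\Phi\le4+2(\Phi^2-\mathbb E\tilde f^2)$ and $\langle b,u\rangle\le|b|^2+|u|^2$ into (10). For every square-integrable random vector $u$, we obtain
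$$\mathbb Eg(w+u)\le Cs\sigma^2+\mathbb E\langle\Psi(w),H(u)\rangle+25\,\mathbb E|u|^2. \tag{11}$$
Here $\Psi(w)$ is centered, $H$ is $3$-Lipschitz and $H(0)=0$.

**3) Transport along the spectrum.** If $T=0$, then $G$ is a constant, at most $C\sigma^2\sum_ks_k$ by (11), and (9) finishes the proof. Otherwise we use the bands of Fact 4.

Express $X$ in an eigenbasis of $T$, ordered by decreasing eigenvalue, and apply Fact 3 to $\min(\theta G,L)$ for a constant $L$. We obtain a random matrix $U$ such that $U\Pi_{\le\ell}$ is a function of $X\Pi_{\le\ell}$ and
$$\log\mathbb Ee^{\min(\theta G,L)}\le\theta\,\mathbb EG(X+U)-\frac{\eta^2}2,\qquad\eta^2=\mathbb E\|U\|_F^2<\infty. \tag{12}$$

Let $q=|\Pi_{\le\ell}\mu|^2\le1/2$. The conditional expectation of $\Psi(w)$ given $X\Pi_{\le\ell}$ consists of the centered values, at $X\Pi_{\le\ell}\mu$, of
$$P_{1/4}\nabla P_{3/4-q}\hat f\qquad\text{and}\qquad2P_{1-q}\tilde f^2 .$$
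By (3) and (4), its second moment is at most $Cq\sigma^2$.

Since $\mu$ lies in the range of $T$, we can write, with $\Pi_{\le-1}=0$,
$$H(U\mu)=\sum_{\ell\ge0}\big(H(U\Pi_{\le\ell}\mu)-H(U\Pi_{\le\ell-1}\mu)\big).$$
The $\ell$th term is a function of $X\Pi_{\le\ell}$ and has length at most $3|U\Pi_\ell\mu|$. Conditioning, Cauchy–Schwarz and Fact 4 give
$$\begin{aligned}
\sum_\alpha c_\alpha\mathbb E\langle\Psi_\alpha(w_\alpha),H(U\mu_\alpha)\rangle
&\le C\sigma\sum_{\ell,\alpha}c_\alpha|\Pi_{\le\ell}\mu_\alpha|\,\big(\mathbb E|U\Pi_\ell\mu_\alpha|^2\big)^{1/2}\\
&\le C\sigma\Big(\sum_\ell\tau_\ell\operatorname{tr}(T\Pi_{\le\ell})\Big)^{1/2}\Big(\sum_\ell\mathbb E\|U\Pi_\ell\|_F^2\Big)^{1/2}\\
&\le C\sigma\|T\|_F\,\eta .
\end{aligned}$$

**4) Tail bound.** By (11), the right side of (12) is at most
$$C\theta^2\sigma^2\sum_k\frac1{\pi_k}+C\theta\sigma\|T\|_F\,\eta+\Big(25\theta\|T\|-\frac12\Big)\eta^2 .$$
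Since $25\theta\|T\|\le1/4$, Lemma 1 bounds this by $C\theta^2\sigma^2\|B\|_F^2$. Let $L\to\infty$ and use (9). Replacing $f_k$ by $-f_k$ covers negative $\theta$, and Chernoff's bound gives the tail estimate. ∎

## Appendix C: Proof of Lemma 1

Put $b_k=\sum_lB_{kl}^2$. Then $1\le b_k\le\|B\|$ and $\sum_kb_k=\|B\|_F^2$. For the first two bounds it suffices to achieve $\pi_k\ge1/(4b_k)$.

**1) Greedy selection.** Let $a_1,\dots,a_m\ge0$ be arbitrary weights, relabeled in decreasing order. Scan the indices in this order. Accept $k$ if the projection of $\lambda_k$ onto the span of the accepted vectors has squared length at most $1/2$. This produces an admissible set $J$.

Fix $j$. Let $r_j$ be the number of accepted indices up to $j$, and let $\Pi$ be the projection onto the span of their vectors. Then $|\Pi\lambda_k|^2\ge1/2$ for all $k\le j$. Put
$$t_j=\sum_{k\le j}\frac1{b_k},\qquad Q=\sum_{k\le j}\frac{\lambda_k\lambda_k^T}{b_k}.$$
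By the arithmetic–geometric mean inequality,
$$\|Q\|_F^2=\sum_{k,l\le j}\frac{B_{kl}^2}{b_kb_l}\le\sum_{k,l\le j}\frac{B_{kl}^2}{b_k^2}\le t_j .$$
Hence $t_j/2\le\operatorname{tr}(\Pi Q)\le\sqrt{r_jt_j}$, that is, $r_j\ge t_j/4$. Summation by parts gives
$$\sum_{k\in J}a_k\ge\sum_k\frac{a_k}{4b_k}. \tag{13}$$

**2) Separation.** Suppose that the convex hull of the indicator vectors of admissible sets missed the set $\{x:x_k\ge1/(4b_k)\text{ for all }k\}$. A strictly separating functional would have nonnegative coefficients and would contradict (13). The required $\pi$ therefore exists. Admissibility depends only on $B$, so $\pi$ can be chosen from $B$ alone.

**3) The bounds on $T$.** Put $e_\alpha=\lambda_k-\mu_\alpha$ and $Q_J=\sum_{k\in J}e_{k,J}e_{k,J}^T/\pi_k$. Since $\mu_\alpha\mu_\alpha^T\preceq2\lambda_k\lambda_k^T+2e_\alpha e_\alpha^T$,
$$0\preceq T\preceq2\Lambda\Lambda^T+2\sum_J\pi(J)Q_J .$$
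For fixed $J$, the vectors $e_{k,J}$ are orthogonal and have length at most one. Thus $\|Q_J\|\le4\|B\|$ and
$$\sum_J\pi(J)\|Q_J\|_F^2\le\sum_k\frac1{\pi_k}\le4\|B\|_F^2 .$$
Both norms are monotone on positive semidefinite matrices, so $\|T\|\le10\|B\|$ and $\|T\|_F\le6\|B\|_F$. ∎

## Appendix D: Proof of Lemma 2

If $T=0$, then $G=0$. Otherwise we use the notation of Fact 4.

**1) Revealing the spectrum.** Let $W(t)$ be an $N\times m$ matrix of independent Brownian motions, and put
$$w_\alpha(t)=\int_0^tdW(s)\,\Pi_{\lfloor s\rfloor}\mu_\alpha .$$
These processes are constant after a finite time. Each $\mu_\alpha$ lies in the range of $T$, so their final values have the joint law of the $w_\alpha$, and we identify the two families. Each $w_\alpha(t)$ is an $N$-dimensional Brownian motion run with a deterministic clock $q_\alpha(t)\le|\Pi_{\le\lfloor t\rfloor}\mu_\alpha|^2\le1/2$.

Let $\nu$ be the probability measure $2^{-\lfloor t\rfloor-1}dt$ on $[0,\infty)$. By Fact 4,
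$$\bar q_\alpha:=\int q_\alpha\,d\nu\le\frac2\tau\,\mu_\alpha^TT\mu_\alpha. \tag{14}$$
For a family $h=(h_\alpha(t))$ of bounded predictable columns, define
$$\mathcal I(h)=\sum_\alpha c_\alpha\int h_\alpha\cdot dw_\alpha,\qquad\mathcal Q(h)=\sum_\alpha c_\alpha\int|h_\alpha|^2\,d\nu .$$
Apply (5) with $\Pi_{\lfloor t\rfloor}\mu_\alpha$ in place of $\mu_\alpha$. It shows that the quadratic variation of $\mathcal I(h)$ is at most $2\tau\mathcal Q(h)$. By Fact 2(b),
$$\mathbb E\operatorname{tr}\exp\big(\mathcal I(h)-\tau\mathcal Q(h)\big)\le n. \tag{15}$$

**2) A recursion for one summand.** Fix $\alpha$ and drop it from the notation. Put $V=\mathbb Ef(\xi)^2\preceq I$ and $v_j=4^{-j-1}$. We construct column-valued functions $g_{j,t}$ such that the processes $h_j(t)=P_{v_j}g_{j,t}(w(t))$ satisfy
$$\|g_{j,t}\|\le1,\qquad\big(P_{v_j+q(t)}|g_{j,t}|^2\big)(0)\preceq V,\qquad|\mathbb Eh_j(t)|^2\preceq\frac{\bar q}{v_j}V, \tag{16}$$
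together with the identities
$$P_{1-|\mu|^2}f^\circ(w)=4\int h_0\cdot dw, \tag{17}$$
$$\int|h_j|^2d\nu=\mathbb E\int|h_j|^2d\nu+2^{j+2}\int h_{j+1}\cdot dw. \tag{18}$$
By (4), the bounds (16) imply
$$\mathbb E|h_j(t)|^2\preceq\eta_j(t)V,\qquad\eta_j(t)=\frac{q(t)+\bar q}{v_j}. \tag{19}$$

For $j=0$, take
$$g_{0,t}=\tfrac14\big(\nabla P_{3/4-q(t)}f-A(f)\big).$$
Itô's formula for $P_{1-q(t)}f^\circ(w(t))$ gives (17). We have $3/4-q(t)\ge1/4$, and $A(f)$ is the mean of $\nabla P_{3/4-q(t)}f$ under $\mathcal N(0,(1/4+q(t))I)$. Thus (3) gives (16), with $\mathbb Eh_0(t)=0$.

Suppose that level $j$ has been constructed, and write $v=v_j$ and $g_s=g_{j,s}$. With $\zeta\sim\mathcal N(0,\frac v2I)$, put
$$\chi_s(x)=\mathbb E\big[g_s(x+\zeta)^Tg_s(x-\zeta)\big].$$
This matrix is symmetric, since $\zeta$ and $-\zeta$ have the same law. The half-sum and half-difference of two independent $\mathcal N(0,vI)$ vectors are independent copies of $\zeta$. This gives the identity in
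$$|P_vg_s|^2=P_{v/2}\chi_s,\qquad\chi_s^2\preceq P_{v/2}|g_s|^2, \tag{20}$$
and the inequality follows from $\|g_s\|\le1$ and Jensen's inequality.

Define
$$g_{j+1,t}=\frac{\sqrt v}2\int_t^\infty\nabla P_{v/4+q(s)-q(t)}\chi_s\;\nu(ds).$$
By (20) and Itô's formula,
$$|h_j(s)|^2=\mathbb E|h_j(s)|^2+\int_0^s\nabla P_{v/2+q(s)-q(t)}\chi_s(w(t))\cdot dw(t).$$
The integrand is bounded, so we may integrate against $\nu$ and apply the stochastic Fubini theorem. Since $2/\sqrt v=2^{j+2}$, this proves (18).

By Jensen's inequality, (3) and (20),
$$|g_{j+1,t}|^2\preceq\int_t^\infty P_{3v/4+q(s)-q(t)}|g_s|^2\,\nu(ds).$$
This gives the first two bounds in (16) at level $j+1$.

**3) The mean at the next level.** Write $H=P_vg_s$. Let $z\in\mathbb R^n$, and let $u_1,\dots,u_N\in\mathbb R^n$ satisfy $\sum_a|u_a|^2=1$. Then
$$\sum_au_a^T\partial_a(H^TH)z=\Big\langle\sum_a(\partial_aH)u_a,\,Hz\Big\rangle+\sum_a\big\langle Hu_a,(\partial_aH)z\big\rangle .$$
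We evaluate at $w(s)$ and take expectations.

In the first term, the vector
$$\sum_a\partial_aH(x)u_a=v^{-1/2}\,\mathbb E\Big[g_s(x+\sqrt v\xi)\sum_a\xi_au_a\Big]$$
has length at most $v^{-1/2}$. Also, $\mathbb E|Hz|^2\le\eta_j(s)z^TVz$ by (19).

In the second term, (19) and $V\preceq I$ give $\sum_a\mathbb E|Hu_a|^2\le\eta_j(s)$. By (3) and (16), $\sum_a\mathbb E|(\partial_aH)z|^2\le z^TVz/v$.

Applying Cauchy–Schwarz to both terms and taking the supremum over $(u_a)$, we get
$$\big|\,\mathbb E\big[\nabla|P_vg_s|^2(w(s))\big]z\,\big|\le2\big(\eta_j(s)\,z^TVz/v\big)^{1/2}.$$
By the definition of $g_{j+1,t}$ and (20),
$$\mathbb Eh_{j+1}(t)=\frac{\sqrt v}2\int_t^\infty\mathbb E\big[\nabla|P_vg_s|^2(w(s))\big]\,\nu(ds).$$
Therefore
$$|\mathbb Eh_{j+1}(t)|^2\preceq\Big(\int\eta_j\,d\nu\Big)V=\frac{2\bar q}{v_j}V\preceq\frac{\bar q}{v_{j+1}}V,$$
which completes the induction.

**4) Summing the levels.** Now let $h_j$ denote the family of level-$j$ processes over all $\alpha$. By (14) and (17)–(19),
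$$G=4\mathcal I(h_0),\qquad\mathcal Q(h_j)=\mathbb E\mathcal Q(h_j)+2^{j+2}\mathcal I(h_{j+1}),\qquad\tau\,\mathbb E\mathcal Q(h_j)\preceq4^{j+2}D .$$
Put $\theta_0=4\theta$ and $\theta_{j+1}=2^{2j+3}\tau\theta_j^2$. Since $\tau\theta_0\le1/64$, induction gives $\theta_j\le8^{-j}\theta_0$.

Let $h=\sum_{j=0}^r\theta_jh_j$. By Cauchy–Schwarz,
$$\mathcal Q(h)\preceq\sum_{j=0}^r2^{j+1}\theta_j^2\mathcal Q(h_j).$$
The choice of $\theta_{j+1}$ makes the stochastic integrals of levels $1,\dots,r$ cancel, so
$$\mathcal I(h)-\tau\mathcal Q(h)\succeq\theta G-\sum_{j<r}2^{j+1}4^{j+2}\theta_j^2D-\tau2^{r+1}\theta_r^2\mathcal Q(h_r).$$
The coefficient of $D$ is at most $512\,\theta^2\sum_j8^{-j}<600\,\theta^2$. Since $\|\mathcal Q(h_r)\|\le\sum_\alpha c_\alpha=m$, the last term tends to zero uniformly as $r\to\infty$. The lemma follows from (15) and the monotonicity of $\operatorname{tr}\exp$. ∎
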